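# Finite Length and Piecewise Stationarity in a Smooth SQP Method for Subanalytic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Ralph proved that a subsequence of their explicit smooth SQP iterates accumulates only at generalized stationary points, if the lower level has the $P_0$ property and the penalty parameter stays bounded. We modify their method, keeping convex quadratic programs as its only subproblems, and prove that every bounded sequence it generates has finite length and therefore converges. We assume that the problem data and the smoothing function are subanalytic, that the Hessian approximations are bounded and uniformly positive definite, and that the smoothing parameter decreases at a faster geometric rate than the tolerance. No constraint qualification is needed, and the penalty parameter may tend to infinity.

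If the generalized constraint qualification of Jiang and Ralph holds at the limit, then the limit is piecewise stationary, hence B-stationary, without lower-level nondegeneracy or the $P_0$ property. A feasible limit is also piecewise stationary whenever each piece through it has a local error bound. With Fischer–Burmeister smoothing, the limit is feasible if the lower level is $P_0$ and the upper-level constraints are concave, consistent and independent of the lower-level variables. Two examples show that the original method can fail to converge on linear data, and that the condition on the rates is sharp when the branch step of our method is omitted.

**Key Words.** Mathematical programs with equilibrium constraints, sequential quadratic programming, smoothing, Łojasiewicz inequality, B-stationarity, error bound.

**AMS Subject Classifications.** 90C33, 90C55, 32B20.

## 1 Introduction

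Mathematical programs with equilibrium constraints (MPEC) model decisions that must anticipate the response of a market, a follower or a mechanical system. We study the problem

$$\min_{x,y}\ f(x,y)\quad\text{subject to}\quad g(x,y)\ge 0,\qquad 0\le F(x,y)\perp y\ge 0, \tag{1}$$

with continuously differentiable $f:\Re^{n+m}\to\Re$, $g:\Re^{n+m}\to\Re^l$ and $F:\Re^{n+m}\to\Re^m$.

A smoothing method introduces $w=F(x,y)$ and replaces complementarity by equations $\psi(y_i,w_i,\mu)=0$, which are smooth for $\mu>0$ and exact for $\mu=0$. The explicit smooth SQP method of Jiang and Ralph [13] takes sequential quadratic programming (SQP) steps on the smoothed problem. Whenever the search direction has norm at most a tolerance $\varepsilon$, it multiplies $\mu$ by $\beta_\mu$ and $\varepsilon$ by $\beta_\varepsilon$.

Their main result [13, Theorem 6.4] assumes that $F$ is a $P_0$-function in $y$ and that the Hessian approximations are bounded and uniformly positive definite. If the penalty parameter is bounded, then the iterates at which $\mu$ is reduced accumulate only at generalized stationary points. The penalty parameter is bounded if the iterates are bounded and a generalized constraint qualification holds at all their accumulation points. The theorem does not assert that the iterates converge. Also, a generalized stationary point may admit feasible descent directions, and piecewise stationarity, which excludes them, is obtained only under lower-level nondegeneracy.

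We address both points for a modified method. Suppose that the data and $\psi$ are subanalytic, the iterates are bounded, the Hessian approximations are as above, and $\beta_\mu<\beta_\varepsilon$. Theorem 4.6 then gives the following.

- The whole sequence converges, with finite length. This needs no constraint qualification and no bound on the penalty parameter.
- The limit is piecewise stationary if the constraint qualification of [13] holds there. The same is true if the limit is feasible and the pieces through it have local error bounds, as they do when $g$ and $F$ are affine.
- With Fischer–Burmeister smoothing and concave, consistent constraints $g(x)\ge0$, the $P_0$ property makes the limit feasible without any rank condition.

Some modification is necessary: in Example 5.1 the original method satisfies all hypotheses of [13, Theorem 6.4], on linear data, and accumulates on a whole segment.

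Later MPEC algorithms have improved the stationarity of accumulation points. Benko and Gfrerer [3] obtain M-stationarity with an SQP method, and Wang, Themelis and Patrinos [24] obtain M- or C-stationarity with a smoothed augmented Lagrangian. B-stationarity is obtained by Kirches, Larson, Leyffer and Manns [14] for bound-constrained problems, by Hu, Liu, Zeng and Zhang [12] almost surely for linear and quadratic programs with complementarity constraints, and by Birgin and Martínez [4] under a linear independence condition. The closest result for nonlinear constraints is that of Nurkanović and Leyffer [18]. They solve linear programs with complementarity constraints and branch nonlinear programs, and obtain B-stationarity under the MPEC Mangasarian–Fromovitz condition. Their method terminates finitely if the stationary points of the branches are isolated; otherwise the conclusion concerns accumulation points.

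Convergence of whole sequences to nonisolated points is usually derived from a Łojasiewicz inequality [1, 15]. Bolte and Pauwels [5] did this for SQP methods on smooth programs under a Mangasarian–Fromovitz type condition; see [16] for difference programs. For a vanishing smoothing parameter, Tao gives a convergence theorem [22] and counterexamples [23] for a splitting method. Xu, Li and Pong [25] treat variable smoothing and quadratic penalty methods in a framework based on weak convexity. We know of no earlier method for (1) whose whole sequence is shown to converge, without a constraint qualification, to a point that is piecewise stationary under the conditions listed above.

Section 2 collects definitions. Section 3 proves two Łojasiewicz inequalities that are uniform in the smoothing and penalty parameters. Section 4 presents the method and its analysis, and Section 5 gives the examples.

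Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial$ is the Clarke generalized derivative [6]. We write $u=(x,y,w)$ and regard $f,g,F$ as functions of $u$. Gradients are taken with respect to $u$. The letter $C$ denotes positive constants that do not depend on the iteration index.

## 2 Preliminaries on Smoothing and Stationarity

Let $\psi:\Re^3\to\Re$ and $\phi(a,b)=\psi(a,b,0)$. The following conditions, taken from [13], are assumed throughout.

**(A1)** $\psi$ is locally Lipschitz, and is continuously differentiable where its third argument is nonzero.

**(A2)** $\phi(a,b)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$.

**(A3)** The projection of $\partial\psi(a,b,0)$ onto the first two coordinates is $\partial\phi(a,b)$.

Conditions (A4) and (A5) of [13] are not needed. The next two conditions are used only where stated.

**(A6)** If $\phi(a,b)\ne0$ and $(p_1,p_2)\in\partial\phi(a,b)$, then $p_1p_2>0$.

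**(S)** The restrictions of $f,g,F,\psi$ to compact boxes are globally subanalytic.

Real analytic functions and semialgebraic functions have the property in (S). The smoothed Fischer–Burmeister function $\sqrt{a^2+b^2+\mu^2}-a-b$ is semialgebraic and satisfies (A1)–(A3) [13, Proposition 7.5]. It satisfies (A6) because both partial derivatives of $\phi$ are negative where $\phi\neq0$.

Put $\Psi_i=\psi(y_i,w_i,\mu)$, $H(u,\mu)=(F(x,y)-w,\Psi)$ and $H_0=H(\cdot,0)$. We call $u$ *feasible* if $g(u)\ge0$ and $H_0(u)=0$. The elements of $\partial H_0(u)$ are the matrices

$$V=\begin{pmatrix}F_x'&F_y'&-I\\0&A&B\end{pmatrix},\qquad A,B\text{ diagonal},\quad (A_{ii},B_{ii})\in\partial\phi(y_i,w_i). \tag{2}$$

If $u^k\to u$ and $\mu_k\downarrow0$, then by (A1) and (A3) the Jacobians $H_u'(u^k,\mu_k)$ are bounded and their limit points lie in $\partial H_0(u)$.

A feasible point $u$ is *generalized stationary* if

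$$\nabla f(u)-g'(u)^T\lambda_g+V^T\lambda_H=0,\qquad 0\le\lambda_g\perp g(u),$$

for some $V\in\partial H_0(u)$ and some multipliers. Conditions (B4) and (B5) of [13] require the following at every accumulation point.

**Generalized Constraint Qualification (GCQ) at $u$.** Each $V\in\partial H_0(u)$ has full row rank and admits a vector $d$ with $g(u)+g'(u)d>0$ and $H_0(u)+Vd=0$.

For $J\subseteq\{1,\dots,m\}$ define

$$\mathcal P_J=\{u:\ w_i=0\le y_i\ (i\in J),\ \ y_i=0\le w_i\ (i\notin J)\},$$

$$h(u)=\max\{0,\ -g_1(u),\dots,-g_l(u),\ \|F(u)-w\|_\infty\}.$$

The feasible set is the union of the *pieces* $\mathcal F_J=\{u\in\mathcal P_J:h(u)=0\}$. For $u\in\mathcal F_J$, let $\mathcal L_J(u)$ be the cone of directions $d=(dx,dy,dw)$ tangent to $\mathcal P_J$ at $u$ such that $F'(u)d=dw$, and $\nabla g_i(u)^Td\ge0$ whenever $g_i(u)=0$.

**Definition 2.1** *A feasible point $u$ is piecewise stationary if $\nabla f(u)^Td\ge0$ for all $d\in\mathcal L_J(u)$ and all $J$ with $u\in\mathcal F_J$.*

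By Farkas' lemma this agrees with [13, Definition 3.4]. It implies *B-stationarity*, which means that $\nabla f(u)^Td\ge0$ on the tangent cone of the feasible set.

**Piecewise Error Bound (PEB) at a feasible point $u$.** There is $\kappa>0$ such that, for every $J$ with $u\in\mathcal F_J$, we have $\operatorname{dist}(z,\mathcal F_J)\le\kappa h(z)$ for all $z\in\mathcal P_J$ near $u$.

The PEB holds if $g$ and $F$ are affine [11]. It also holds if each piece through $u$ satisfies the Mangasarian–Fromovitz condition [21], and hence under the MPEC Mangasarian–Fromovitz condition used in [18].

## 3 Łojasiewicz Inequalities without Constraint Qualifications

Let $c_0,\dots,c_q$ be the components of $(0,-g,H,-H)$, so that $c_0\equiv0$. Let $\Delta$ be the unit simplex in $\Re^{q+1}$. For $\pi\in\Delta$ define the constraint violation and the complementarity gap by

$$v(u,\mu)=\max_i c_i(u,\mu),\qquad \gamma(u,\mu,\pi)=\sum_i\pi_i\,\big(v(u,\mu)-c_i(u,\mu)\big).$$

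Fix a compact box $\Omega$ in $u$-space and a number $L>0$ such that every $c_i(u,\cdot)$, $u\in\Omega$, is $L$-Lipschitz on $[0,1]$.

In this section (S) holds, and *definable* means globally subanalytic. We use the following standard facts [8, 9].

- Sets and functions described by first-order formulas in definable data are definable. This includes derivatives and infima.
- Definable subsets of $\Re$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function $a:(0,t_0)\to\Re$ either vanishes near $0$ or is given there by a convergent Puiseux series. If its leading exponent, or *order*, is $p\in\mathbb Q$, then

$$\dot a(t)=(p+o(1))\,a(t)/t\qquad(t\downarrow0). \tag{3}$$

The first lemma isolates a classical argument, which follows a curve of almost minimal slope; compare Kurdyka [15].

**Lemma 3.1** *Let $T:Z\to(0,\infty)$, $R:Z\to[0,\infty)$ and $u:Z\to\Omega$ be definable. Suppose that $\liminf_{t\downarrow0}R\,\|\dot u\|>0$ along every definable curve $z:(0,t_0)\to Z$ with $T(z(t))=t$. Then there are $\theta,t_1>0$ such that $T\le R^{1+\theta}$ wherever $T<t_1$.*

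**Proof.** The set $T(Z)$ either misses or contains some interval $(0,t_0)$. In the first case there is nothing to prove. In the second, put $R_{\min}(t)=\inf\{R(z):T(z)=t\}$ and select a definable curve with $T(z(t))=t$ and $R(z(t))\le R_{\min}(t)+t$.

Since $u$ is bounded, its Puiseux expansion gives $\|\dot u\|=O(t^{p-1})$ for some $p\in(0,1]$. Hence $R_{\min}(t)\ge C^{-1}t^{1-p}-t\ge t^{1-p/2}$ for small $t$. Take $1+\theta=(1-p/2)^{-1}$. ∎

**Proposition 3.2** *Let $(u,\mu,\pi,\rho)$ range over $\Omega\times(0,1]\times\Delta\times[1,\infty)$, and let $\bar v\in\Re$.*

*(i) There are $\theta_1,t_1>0$ such that $|v-\bar v|<t_1$ implies*

$$|v-\bar v|\le\max\Big\{\big\|\textstyle\sum_i\pi_i\nabla c_i\big\|^{1+\theta_1},\ 2(\gamma+L\mu)\Big\}.$$

*(ii) Put $Q=\rho\,(|v-\bar v|+\gamma+\mu)$. For every $\bar f\in\Re$ and rational $\nu\in(0,1)$, there are $\theta_2,t_2>0$ such that $|f-\bar f|<t_2$ implies*

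$$|f-\bar f|\le\max\Big\{\big\|\nabla f+\rho\textstyle\sum_i\pi_i\nabla c_i\big\|^{1+\theta_2},\ Q^\nu\Big\}.$$

**Proof.** Write $\zeta_i=v-c_i\ge0$. Along a definable curve all quantities are differentiable for small $t$. Since $\sum_i\pi_i=1$,

$$\dot v=\Big(\sum_i\pi_i\nabla c_i\Big)^T\dot u+\Big(\sum_i\pi_i\frac{\partial c_i}{\partial\mu}\Big)\dot\mu+\sum_i\pi_i\dot\zeta_i. \tag{4}$$

(i) We apply Lemma 3.1 with $T=|v-\bar v|$ and $R=\|\sum_i\pi_i\nabla c_i\|$ on the set where $T>2(\gamma+L\mu)$. On a curve with $T=t$, we have $|\dot v|=1$, and the ratios $\mu/t$ and $\pi_i\zeta_i/t$ are bounded. We claim that

$$|\pi_i\dot\zeta_i|\le\pi_i\zeta_i/t+o(1).$$

If the bounded function $\zeta_i$ has order in $[0,1]$, this follows from (3). If it has larger order or vanishes, then $\dot\zeta_i\to0$ and the claim again holds. Similarly, $|\dot\mu|\le\mu/t+o(1)$. Thus (4) gives

$$1\le R\|\dot u\|+(\gamma+L\mu)/t+o(1)\le R\|\dot u\|+\tfrac12+o(1),$$

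and the lemma applies.

(ii) Take $T=|f-\bar f|$ and $R=\|\nabla f+\rho\sum_i\pi_i\nabla c_i\|$ on the set where $T>Q^\nu$. On a curve with $T=t$, apply (3) to $v-\bar v$, to $\mu$ and to each $\zeta_i$. By (4),

$$\rho\,\Big|\Big(\sum_i\pi_i\nabla c_i\Big)^T\dot u\Big|=O(Q/t)=O(t^{1/\nu-1})=o(1).$$

Therefore $1=|\nabla f^T\dot u|\le R\|\dot u\|+o(1)$, and the lemma applies again. ∎

## 4 Modified Explicit Smooth SQP

### 4.1 Subproblems and the Algorithm

We use the merit function $\Theta(u)=f(u)+\rho\,v(u,\mu)$. For a symmetric positive definite matrix $W$, the search direction solves the quadratic program (QP)

$$\min_{d,\xi}\ \nabla f^Td+\tfrac12d^TWd+\rho\xi\quad\text{subject to}\quad c_i+\nabla c_i^Td\le\xi,\quad i=0,\dots,q. \tag{5}$$

This $\ell_\infty$ subproblem always has a unique solution. It is classical, and was used with smoothing by Xu, Ye and Zhang [26]. Its multipliers have the form $\rho\pi$ with $\pi\in\Delta$, and

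$$\nabla f+Wd+\rho\sum_i\pi_i\nabla c_i=0,\qquad\sum_i\pi_i(c_i+\nabla c_i^Td)=\xi. \tag{6}$$

If both members of a pair $\pm H_j$ have positive weight, then $\xi=0$ and the common part of their weights can be moved to $\pi_0$. We always do this. Let $\lambda_g$ be the weights of $-g$, and let $\lambda_H=(\lambda_F,\lambda_\Phi)$ be the weights of $H$ minus those of $-H$. Then

$$\sum_i\pi_i\nabla c_i=-g'^T\lambda_g+H_u'^T\lambda_H,\qquad\|(\lambda_g,\lambda_H)\|_1=1-\pi_0. \tag{7}$$

By (6) the predicted reduction of $\Theta$ is nonnegative. We write it as $r^2$ with $r\ge0$:

$$r^2=-\nabla f^Td+\rho(v-\xi)=d^TWd+\rho\gamma. \tag{8}$$

Convexity of the maximum gives

$$\Theta(u+td)\le\Theta(u)-tr^2+o(t)\qquad(t\downarrow0), \tag{9}$$

uniformly for bounded $u$ and $d$ when $\rho$ and $\mu>0$ are fixed.

Below, $\Theta_k$ is the merit function with parameters $(\rho_k,\mu_k)$. Parameters that are not updated keep their values.

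**Algorithm: Modified Explicit Smooth SQP**

**Step 0. (Initialization)** Choose $u^0$, $\rho_0\ge1$, $\mu_0,\varepsilon_0\in(0,1]$ and $\sigma,\tau,\beta_\mu,\beta_\varepsilon\in(0,1)$. Set $k=0$.

**Step 1. (Search direction)** Choose $W_k$ and solve (5) at $(u^k,\mu_k,\rho_k)$, obtaining $d^k,\pi^k,r_k$. Let $i_k$ be the number of penalty increases so far, and put

$$\eta_k=2^{-\sqrt{i_k}},\qquad\delta_k=\begin{cases}\eta_k&\text{if }\pi_0^k<1/2,\\ \varepsilon_k&\text{if }\pi_0^k\ge1/2.\end{cases}$$

If $r_k\le\delta_k$, go to Step 3.

**Step 2. (Line search)** Let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ such that

$$\Theta_k(u^k+td^k)\le\Theta_k(u^k)-\sigma tr_k^2.$$

Set $u^{k+1}=u^k+t_kd^k$, increase $k$ by one, and go to Step 1.

**Step 3. (Parameter update)** If $\pi_0^k<1/2$, set $\rho_{k+1}=2\rho_k$ and $\mu_{k+1}=\mu_k/4$. Otherwise set $\mu_{k+1}=\beta_\mu\mu_k$ and $\varepsilon_{k+1}=\beta_\varepsilon\varepsilon_k$.

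**Step 4. (Branch step)** Let $u^{k+1}$ be the point $z$ returned by the procedure below. It satisfies

$$\Theta_{k+1}(z)\le\Theta_{k+1}(u^k)-\sigma\|z-u^k\|^2. \tag{10}$$

Increase $k$ by one and go to Step 1.

To describe the procedure, let $\hat h(u;z)$ be the value $h(z)$ computed with $g$ and $F$ replaced by their linearizations at $u$. Fix a list in which every pair $(J,2^{-i})$, with $J\subseteq\{1,\dots,m\}$ and $i=0,1,\dots$, occurs infinitely often.

**Branch procedure.** Take the next pair $(J,t)$ of the list and compute

$$z^0=\arg\min_{z\in\mathcal P_J}\ \Big\{t\nabla f(u^k)^T(z-u^k)+\tfrac12\|z-u^k\|^2+\hat h(u^k;z)\Big\}. \tag{11}$$

For $j=0,1,\dots$ proceed as follows.

1. If $z^j$ satisfies (10), return $z^j$.
2. If $h(z^j)\le\mu_{k+1}$, or if $j\ge1$ and $h(z^j)>h(z^{j-1})/2$, return $u^k$.
3. If the polyhedron $\{z\in\mathcal P_J:\hat h(z^j;z)\le h(z^j)/4\}$ is empty, return $u^k$. Otherwise let $z^{j+1}$ be the projection of $z^j$ onto it.

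**Remarks.**

(i) The line search is finite by (9). The branch procedure is finite because $h$ must halve at each pass. It examines one piece and, for bounded iterates, solves $O(1+\log(1/\mu_{k+1}))$ convex QPs.

(ii) The line search uses the full predicted reduction (8), whereas [13] uses only $d^TWd$. Example 5.1 exploits this difference.

(iii) Testing one piece at a time is an idea used, with random sampling, in [19] and [12]. Here a fixed list suffices because the whole sequence will be shown to converge.

### 4.2 Properties of Accumulation Points

From now on we assume two conditions of [13].

**(B1)** $\alpha I\preceq W_k\preceq\beta I$ for all $k$, with constants $0<\alpha\le\beta$.

**(B3)** $\{u^k\}$ is bounded.

Choose $\Omega$ to contain the closure of $\{u^k\}$ in its interior. Write $v_k=v(u^k,\mu_k)$ and $\gamma_k=\gamma(u^k,\mu_k,\pi^k)$. From (6) and (8),

$$\sqrt\alpha\,\|d^k\|\le r_k,\qquad\Big\|\nabla f+\rho_k\sum_i\pi_i^k\nabla c_i\Big\|\le\sqrt\beta\,r_k,\qquad\rho_k\pi_0^kv_k\le\rho_k\gamma_k\le r_k^2. \tag{12}$$

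Let $K=\{k:r_k\le\delta_k\}$, and let $j_k$ be the number of reductions of $\varepsilon$ before iteration $k$. Step 3 gives

$$\rho_k\mu_k=\rho_0\mu_0\,2^{-i_k}\beta_\mu^{j_k},\qquad\sum_{k\in K}\delta_k^{\,p}<\infty\quad\text{for every }p>0. \tag{13}$$

In this subsection and the next, we use no property of Step 4 other than (10). The results therefore also hold when Step 4 simply sets $u^{k+1}=u^k$. The present subsection needs neither (S) nor $\beta_\mu<\beta_\varepsilon$.

**Lemma 4.1** *The set $K$ is infinite, and $\rho_k\mu_k\to0$. If $\rho_k\to\infty$, then $\{v_k\}$ converges.*

**Proof.** If $K$ were finite, the parameters would eventually be constant and $r_k$ would be bounded away from zero. The directions would be bounded by (6), so (9) would bound $t_k$ away from zero. The merit values would then tend to $-\infty$, contrary to (B3). Thus $K$ is infinite, and (13) gives $\rho_k\mu_k\to0$.

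Put $U_k=(f(u^k)-\min_\Omega f)/\rho_k+v_k\ge0$. Every iteration satisfies $\Theta_{k+1}(u^{k+1})\le\Theta_{k+1}(u^k)$ and $\rho_{k+1}\ge\rho_k$. Hence $U_{k+1}\le U_k+L(\mu_k-\mu_{k+1})$, and $\{U_k\}$ converges. If $\rho_k\to\infty$, then $U_k-v_k\to0$. ∎

For bounded sequences, parts (i) and (ii) of the next result give the conclusions of [13, Theorem 6.4] for the modified method. They do so for all accumulation points and without the $P_0$ property.

**Proposition 4.2**

*(i) If $\{\rho_k\}$ is bounded, then $\varepsilon_k\to0$ and every accumulation point of $\{u^k\}$ is generalized stationary.*

*Suppose instead that $\rho_k\to\infty$, and let $\bar u$ be an accumulation point of the iterates at which $\rho_k$ is increased.*

*(ii) The GCQ fails at $\bar u$.*

*(iii) The point $\bar u$ is feasible if the following condition holds.*

**(P)** *Condition (A6) holds, $F$ is a $P_0$-function in $y$, the function $g=g(x)$ has concave components, and $g(x)\ge0$ for some $x$.*

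**Proof.** (i) Eventually $\rho_k$ and $\eta_k$ are constant, and $\varepsilon_k\to0$ because $K$ is infinite. Suppose that $u^k\to\bar u$ and $r_k\to0$ along a subsequence. Since the penalty is no longer increased, $\pi_0^k\ge1/2$ for its large indices. By (12), $v_k\to0$ and $\gamma_k\to0$ along it. Passing to the limit in (6) and (7) shows that $\bar u$ is generalized stationary.

Now suppose that an accumulation point $\bar u$ is not generalized stationary. Then there are a ball $N$ about $\bar u$ and a number $\bar r>0$ such that $r_k\ge\bar r$ for all large $k$ with $u^k\in N$. Such iterations are eventually line searches, and each lowers the merit function by at least $\sigma\sqrt\alpha\,\bar r\,\|u^{k+1}-u^k\|$. The increases of the merit function caused by changing $\mu$ are summable. Hence the steps that start in $N$ have finite total length. As $\bar u$ is an accumulation point, the sequence eventually stays in $N$. This makes $K$ finite, a contradiction.

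(ii) At a penalty increase we have $r_k\le1$ and $\pi_0^k<1/2$. Divide the last two estimates in (12) by $\rho_k$ and pass to a subsequence. By (7) we obtain $V\in\partial H_0(\bar u)$ and $(\lambda_g,\lambda_H)\ne0$ with $\lambda_g\ge0$ and

$$-g'(\bar u)^T\lambda_g+V^T\lambda_H=0. \tag{14}$$

Since $\gamma_k\to0$ along this subsequence, we also have

$$\lambda_{g,i}>0\Rightarrow-g_i(\bar u)=v(\bar u,0),\qquad\lambda_{H,i}\ne0\Rightarrow\operatorname{sign}(\lambda_{H,i})H_{0,i}(\bar u)=v(\bar u,0). \tag{15}$$

If the GCQ held, its vector $d$ would give

$$0\le-\lambda_g^Tg+\lambda_H^TH_0=-\lambda_g^T(g+g'd).$$

Thus $\lambda_g=0$. Then $\lambda_H=0$ because $V$ has full row rank, a contradiction.

(iii) We adapt the argument of Facchinei and Soares [10] for complementarity problems. Suppose that $v(\bar u,0)>0$. By (2), the $y$- and $w$-components of (14) read

$$F_y'^T\lambda_F+A\lambda_\Phi=0,\qquad\lambda_F=B\lambda_\Phi.$$

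If $\lambda_{\Phi,i}\ne0$, then (15) and (A6) give $A_{ii}B_{ii}>0$. Consequently

$$\lambda_{F,i}\,(F_y'^T\lambda_F)_i=-A_{ii}B_{ii}\lambda_{\Phi,i}^2<0\qquad\text{whenever }\lambda_{F,i}\ne0.$$

The Jacobian of a $P_0$-function is a $P_0$-matrix [17], and so is its transpose. A $P_0$-matrix cannot strictly reverse the sign of every nonzero component of a nonzero vector [7, Theorem 3.4.2]. Hence $\lambda_F=0$, and then $\lambda_\Phi=0$.

It follows that $\lambda_g\ne0$ and $g'(\bar x)^T\lambda_g=0$. So $\bar x$ maximizes the concave function $\lambda_g^Tg$, and the maximum is negative by (15). This contradicts the consistency of $g(x)\ge0$. ∎

### 4.3 Finite Length

In this subsection (S) holds and $\beta_\mu<\beta_\varepsilon$. Fix $\theta\in(0,1]$ with $\beta_\mu\le\beta_\varepsilon^{1+\theta}$. Let $\bar v=\lim v_k$ if $\rho_k\to\infty$, and let $\bar v=0$ otherwise. Put

$$s_k=\max\{r_k,\delta_k\},\qquad Q_k=\rho_k\,(|v_k-\bar v|+\gamma_k+\mu_k).$$

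The next lemma controls the penalty term. A Łojasiewicz inequality for the constraint violation was used for a related purpose by Andreani, Martínez and Svaiter [2].

**Lemma 4.3** *For all large $k$ with $s_k\le1$, we have $Q_k\le Cs_k^{1+\theta}$.*

**Proof.** The definition of $\eta_k$ ensures that for every $p>0$ there is $C_p$ with

$$2^{-p\,i_k}\le C_p\,\eta_k^2. \tag{16}$$

By (13) and (16), $\rho_k\mu_k\le C\min\{\varepsilon_k^{1+\theta},\eta_k^2\}\le Cs_k^{1+\theta}$. By (12), $\rho_k\gamma_k\le s_k^2$. It remains to estimate $\rho_k|v_k-\bar v|$.

*Case I: $\pi_0^k\ge1/2$.* Here $\rho_kv_k\le2r_k^2\le2$. If $\bar v>0$, then $\rho_kv_k\to\infty$, so this case does not occur for large $k$. If $\bar v=0$, the estimate follows.

*Case II: $\pi_0^k<1/2$ and $\{\rho_k\}$ is bounded.* Now $s_k\ge\eta_k$ is bounded away from zero, while $Q_k$ is bounded.

*Case III: $\pi_0^k<1/2$ and $\rho_k\to\infty$.* By (12), $\|\sum_i\pi_i^k\nabla c_i\|\le C/\rho_k$. Since $v_k\to\bar v$, Proposition 3.2(i) gives

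$$\rho_k|v_k-\bar v|\le C\rho_k^{-\theta_1}+2\rho_k(\gamma_k+L\mu_k).$$

By (16), the first term is at most $C\eta_k^2\le Cs_k^2$. The second has already been estimated. ∎

**Proposition 4.4** *We have $\sum_k\|u^{k+1}-u^k\|<\infty$. If $\{\rho_k\}$ is bounded, the limit $u^*$ satisfies $\|u^k-u^*\|\le C\varepsilon_k^{\,\omega}$ for some $\omega>0$.*

**Proof.** We first show that the shifted merit values

$$E_k=\Theta_k(u^k)-\rho_k\bar v,\qquad\tilde E_k=\Theta_{k+1}(u^k)-\rho_{k+1}\bar v$$

converge. We always have $E_{k+1}\le\tilde E_k$, and $\tilde E_k=E_k$ for $k\notin K$. For large $k\in K$ we have $s_k=\delta_k\le1$, so

$$|\tilde E_k-E_k|\le\rho_k|v_k-\bar v|+2L\rho_k\mu_k\le C\delta_k^{1+\theta}. \tag{17}$$

By (13) these differences are summable. Moreover $|E_k-f(u^k)|\le Q_k$, so $E_k$ is bounded along the infinite set $K$. Thus $E_k$ and $\tilde E_k$ have a common finite limit $\bar f$. Put $e_k=E_k-\bar f$ and $\tilde e_k=\tilde E_k-\bar f$.

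Next choose a rational $\nu\in(0,1)$ with $\nu(1+\theta)>1$. Take $\theta_2,t_2$ from Proposition 3.2(ii), and set $p=\min\{1+\theta_2,\nu(1+\theta)\}\in(1,2)$. We claim that

$$|e_k|+|\tilde e_k|\le Cs_k^{\,p}\qquad\text{for all large }k. \tag{18}$$

By Lemma 4.3 there is $\bar s\in(0,1]$ such that $|f(u^k)-\bar f|\le|e_k|+Q_k<t_2$ for all large $k$ with $s_k\le\bar s$. For these $k$, Proposition 3.2(ii) and (12) give

$$|e_k|\le Q_k+Q_k^\nu+Cr_k^{1+\theta_2}\le Cs_k^{\,p},$$

and (17) gives the same bound for $\tilde e_k$. When $s_k>\bar s$, (18) holds because $e_k$ and $\tilde e_k$ tend to zero.

We now convert decrease into length, in the manner of [1]. The numbers $e_k$ may have either sign, so we use the increasing function

$$\Gamma(e)=\operatorname{sign}(e)\,|e|^{1-1/p}.$$

Let $k$ be large and write $\ell_k=\|u^{k+1}-u^k\|$. If $k\notin K$, put $(t,r)=(t_k,r_k)$. If $k\in K$ and $\ell_k>\delta_k$, put $(t,r)=(1,\ell_k)$. In both cases

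$$r\ge s_k,\qquad\ell_k\le Ctr,\qquad e_{k+1}\le\tilde e_k-\sigma tr^2.$$

The interval $I=[\tilde e_k-\sigma tr^2,\tilde e_k]$ lies in $[e_{k+1},\tilde e_k]\subset[-1,1]$. By (18), every $e\in I$ satisfies $|e|\le\min\{1,Cr^p+r^2\}\le Cr^p$. Hence $\Gamma'\ge1/(Cr)$ on $I\setminus\{0\}$. Integrating over $I$ gives

$$\ell_k\le C\big(\Gamma(\tilde e_k)-\Gamma(e_{k+1})\big).$$

In the remaining case we have $k\in K$ and $\ell_k\le\delta_k\le\delta_k^{p-1}$, and still $\Gamma(\tilde e_k)\ge\Gamma(e_{k+1})$. Finally, (18) gives $|\Gamma(e_k)|+|\Gamma(\tilde e_k)|\le C\delta_k^{p-1}$ for $k\in K$. Altogether there are constants $C_1,C_2$ such that, for all large $k$,

$$\ell_k\le C_1\big(\Gamma(e_k)-\Gamma(e_{k+1})\big)+\begin{cases}C_2\,\delta_k^{p-1}&\text{if }k\in K,\\0&\text{otherwise.}\end{cases} \tag{19}$$

Summing (19) and using (13) proves that the length is finite.

If $\{\rho_k\}$ is bounded, then $\delta_k=\varepsilon_k$ for large $k\in K$, and these numbers decrease geometrically along $K$. Given a large $k$, sum (19) from the last index $k'\in K$ with $k'<k$. Since $\varepsilon_{k'}=\varepsilon_k/\beta_\varepsilon$, we obtain $\|u^k-u^*\|\le C\varepsilon_k^{p-1}$. ∎

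### 4.4 Global Convergence to a Piecewise Stationary Point

**Proposition 4.5** *Suppose that Step 4 uses the branch procedure and that $\{u^k\}$ converges to a feasible point $u^*$. If $\{\rho_k\}$ is bounded, or if the PEB holds at $u^*$, then $u^*$ is piecewise stationary.*

**Proof.** Suppose not. Then for some $J$ with $u^*\in\mathcal F_J$, the projection $\bar d$ of $-\nabla f(u^*)$ onto $\mathcal L_J(u^*)$ is nonzero. It satisfies $\nabla f(u^*)^T\bar d=-\|\bar d\|^2$. Put $z_t=u^*+t\bar d$.

We first show that for small $t>0$, the point $z_t$ solves (11) with $u^*$ in place of $u^k$. Near $u^*$, the set $\mathcal P_J$ coincides with $u^*+\mathcal T$ for a polyhedral cone $\mathcal T$, and $\hat h(u^*;u^*+d)$ equals the directional derivative $h'(u^*;d)$. After substituting $z=u^*+td$ and dividing by $t^2$, the problem locally becomes

$$\min_{d\in\mathcal T}\ \nabla f(u^*)^Td+\tfrac12\|d\|^2+t^{-1}h'(u^*;d).$$

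This is the $\ell_\infty$ penalty form of the linearly constrained QP that defines $\bar d$. It is solved by $\bar d$ once $1/t$ exceeds the $\ell_1$-norm of a multiplier of that QP. Thus $z_t$ is a local solution of (11), and by strong convexity it is the unique solution. Since $\bar d\in\mathcal L_J(u^*)$,

$$f(z_t)=f(u^*)-t\|\bar d\|^2+o(t),\qquad h(z_t)=o(t). \tag{20}$$

For a small $t=2^{-i}$, consider the infinitely many iterations that use the pair $(J,t)$. The solution of (11) depends continuously on $u^k$, so $z^0\to z_t$ along these iterations. For $z\in\mathcal P_J\cap\Omega$, (A2) gives $v(z,\mu)\le h(z)+L\mu$. Since $\Theta_{k+1}(u^k)\ge f(u^k)$, such a point satisfies (10) if

$$f(z)+\rho_{k+1}\big(h(z)+L\mu_{k+1}\big)+\sigma\|z-u^k\|^2\le f(u^k). \tag{21}$$

Suppose first that $\{\rho_k\}$ is bounded. By (20), if $t$ is fixed small enough, then $z^0$ satisfies (21) for all large $k$ under consideration. Hence $\|u^{k+1}-u^k\|\to t\|\bar d\|>0$ along these iterations, which contradicts convergence.

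Suppose now that the PEB holds. Since $g$ and $F$ are continuously differentiable and $h(u^*)=0$, there is a ball $N\subset\Omega$ about $u^*$ such that every $z\in\mathcal P_J\cap N$ satisfies $\operatorname{dist}(z,\mathcal F_J)\le\kappa h(z)$ and

$$|h(z')-\hat h(z;z')|\le h(z)/4\qquad\text{whenever }\|z'-z\|\le\kappa h(z).$$

If $z^j\in N$, a nearest point of $\mathcal F_J$ therefore belongs to the polyhedron in the branch procedure. It follows that

$$\|z^{j+1}-z^j\|\le\kappa h(z^j),\qquad h(z^{j+1})\le h(z^j)/2.$$

For small $t$ and large $k$, induction shows that all the $z^j$ lie in $N$ and that $\|z^j-z^0\|\le2\kappa h(z^0)$. As $k\to\infty$, this bound tends to $2\kappa h(z_t)=o(t)$. By (20) we can fix $t$ so small that, for all large $k$ under consideration and all $j$,

$$f(z^j)+\sigma\|z^j-u^k\|^2\le f(u^k)-\tfrac t2\|\bar d\|^2,\qquad\|z^j-u^k\|\ge\tfrac t2\|\bar d\|.$$

Unless it accepts an earlier point, the procedure reaches a point with $h(z^j)\le\mu_{k+1}$. That point satisfies (21) for large $k$, because $\rho_{k+1}\mu_{k+1}\to0$. So some $z^j$ is accepted, and $\|u^{k+1}-u^k\|\ge t\|\bar d\|/2$ infinitely often. This is again a contradiction. ∎

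**Theorem 4.6** *Assume (A1)–(A3), (S) and $\beta_\mu<\beta_\varepsilon$. Let $\{u^k\}$ be generated by the modified explicit smooth SQP method, and assume (B1) and (B3).*

*(i) We have $\mu_k\to0$ and $\sum_k\|u^{k+1}-u^k\|<\infty$. In particular, $\{u^k\}$ converges to a point $u^*$.*

*(ii) If the GCQ holds at $u^*$, then $\{\rho_k\}$ is bounded.*

*(iii) If $\{\rho_k\}$ is bounded, then $u^*$ is feasible, generalized stationary and piecewise stationary. Moreover $\varepsilon_k\to0$, and $\|u^k-u^*\|\le C\varepsilon_k^{\,\omega}$ for some $\omega>0$.*

*(iv) Whether or not $\{\rho_k\}$ is bounded, $u^*$ is feasible if (P) holds, and $u^*$ is piecewise stationary if it is feasible and satisfies the PEB.*

**Proof.** Part (i) follows from Lemma 4.1 and Proposition 4.4. Since $u^*$ is the only accumulation point, (ii) follows from Proposition 4.2(ii). Part (iii) combines Propositions 4.2(i), 4.4 and 4.5. Part (iv) follows from Proposition 4.2(i) and (iii), and from Proposition 4.5. ∎

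For linear complementarity constraints, no condition on the limit remains to be checked.

**Corollary 4.7** *Let $f$ be continuously differentiable and subanalytic as in (S). Let $g=g(x)$ be affine with $\{x:g(x)\ge0\}\ne\emptyset$, and let $F$ be affine with $F_y'$ a $P_0$-matrix. If Fischer–Burmeister smoothing is used, $\beta_\mu<\beta_\varepsilon$ and (B1) holds, then every bounded sequence generated by the method converges to a B-stationary point of (1).*

**Proof.** Condition (P) holds, and the PEB holds at every feasible point. Apply Theorem 4.6(i) and (iv). ∎

## 5 Examples of Nonconvergence

The first example concerns the original algorithm [13, Section 6]. Without upper-level constraints, that algorithm minimizes $\nabla f^Td+\frac12d^TWd$ subject to $H+H_u'd=0$. It accepts the unit step if $f+\rho\|H\|_1$ decreases by at least $\sigma d^TWd$. It leaves $\rho$ unchanged if $\rho$ bounds the absolute values of the multipliers, and it reduces $(\mu,\varepsilon)$ when $\|d\|\le\varepsilon$.

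**Example 5.1** *Let $n=2$, $m=1$, $f\equiv0$ and $F=y+x_1$, with no upper-level constraints. Let*

$$\psi(a,b,\mu)=\sqrt{(a-b)^2+\mu^2}-a-b,\qquad\beta_\mu=\tfrac18,\qquad\beta_\varepsilon=\tfrac12.$$

*The original method has a bounded run that satisfies all hypotheses of [13, Theorem 6.4] and does not converge.*

The function $\psi$ is that of [13, Example 7.2]. The map $F$ is strongly monotone in $y$, and the GCQ holds everywhere because $A+B=-2$ in (2).

On the subspace $w=F$ use the coordinates $(x_1,x_2,s)$, where $s=-y-w$. There $\Psi=\sqrt{x_1^2+\mu^2}+s$. Put $a_k=1/(k+k_0)$ with $k_0$ large. Take $\rho=1$, $\varepsilon_0=a_0$ and $\mu_0=a_0^3$, so that $\mu_k=\varepsilon_k^3$ for all $k$. Define $u^k$ by $x_2^0=0$, $s^0=a_0$ and

$$x_1^k=(-1)^ka_k,\qquad x_2^{k+1}=x_2^k\pm a_k,\qquad s^{k+1}=\frac{a_ka_{k+1}-\mu_k^2}{\sqrt{a_k^2+\mu_k^2}}.$$

The sign is reversed whenever $x_2$ would leave $[0,1]$. Since $a_k\to0$ and $\sum a_k=\infty$, the sequence $\{x_2^k\}$ accumulates at every point of $[0,1]$. We show that $\{u^k\}$ is a run of the method.

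The formula for $s^{k+1}$ says that $d^k=u^{k+1}-u^k$ satisfies the linearized constraints. It also gives $|s^{k+1}-a_{k+1}|\le2\mu_k$. By induction,

$$\varepsilon_k\le6a_k,\qquad a_k\le\|d^k\|\le3a_k.$$

Indeed, the first bound for indices up to $k$ gives $|s^{k+1}-s^k|\le a_k$ when $k_0$ is large, and this gives the second. Then either $\varepsilon_k<\|d^k\|$ or $\varepsilon_k$ is halved. In both cases $\varepsilon_{k+1}\le3a_k\le6a_{k+1}$. Consequently

$$\Psi(u^k,\mu_k)=2a_k+O(a_k^3),\qquad\Psi(u^{k+1},\mu_k)=2a_{k+1}+O(a_k^3).$$

Let $d=d^k$ and $b=-a_k\nabla\Psi(u^k,\mu_k)$. Then $\|b\|\le2a_k$ and $b^Td=a_k\Psi(u^k,\mu_k)\ge a_k^2$. Set

$$W_k=I-\frac{dd^T}{\|d\|^2}+\frac{bb^T}{b^Td}.$$

The pairs $(d,b)/a_k$ lie in a compact set on which this formula is continuous and positive definite, so (B1) holds. Since $W_kd=b$, the vector $d$ solves the QP, with multipliers $0$ and $a_k\le\rho$. The unit step lowers the merit function by $2a_k^2+O(a_k^3)$, while $d^TW_kd=2a_k^2+O(a_k^4)$. As $\sigma<1$, every unit step is accepted when $k_0$ is large.

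The second example shows that the hypothesis $\beta_\mu<\beta_\varepsilon$ in Proposition 4.4 cannot be weakened. That proposition allows any rule in Step 4 that satisfies (10), and we use the rule $u^{k+1}=u^k$.

**Example 5.2** *Let $0<\beta_\varepsilon\le\beta_\mu<1$. There is a problem with polynomial $f$, affine $F$, $F_y'=I$ and semialgebraic $\psi$, on which the modified method without branch steps has a bounded run that satisfies (B1), keeps $\rho_k$ constant, and does not converge.*

We use the smoothing of Pinar and Zenios [20]. Let $P(s)=\int_0^s\min\{1,\max\{0,t\}\}\,dt$, and put

$$\psi(a,b,\mu)=a-|\mu|P\big((a-b)/|\mu|\big),\qquad\psi(a,b,0)=\min\{a,b\}.$$

This function satisfies (A1)–(A3). Let $n=2$ and $m=4$, with no upper-level constraints. Put $\varsigma=(1-\beta_\mu)/(1+\beta_\mu)$ and $(a_1,a_2,a_3)=(1-\varsigma,1,1+\varsigma)$, so that $a_1=\beta_\mu a_3$. Define

$$F_i=y_i-x_2/a_i\quad(i=1,2,3),\qquad F_4=y_4-1,$$

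$$S=\varsigma^{-2}(2y_2-a_1^2y_1-a_3^2y_3),\qquad M=2(1-y_4),$$

$$f=(\|x\|^2-1)^2+(4x_1+8)S-(2x_1+x_1x_2)M.$$

On the affine set $w=F$, and for $0<\mu\le1$, we have $\Psi=y-Y(x,\mu)$, where $Y_i=\mu P(x_2/(a_i\mu))$ for $i\le3$ and $Y_4=1-\mu/2$. Hence

$$M=\mu+O(v),\qquad S=\mu\chi(x_2/\mu)+O(v). \tag{22}$$

Here $\chi=0$ on $(-\infty,a_1]$, $\chi=1$ on $[a_3,\infty)$, and $\chi'(s)=\varsigma^{-2}\max\{0,\varsigma-|s-1|\}$.

Choose $W_k$ so that $d^TW_kd=\|dx\|^2+\|H_u'd\|^2$. The map $d\mapsto(dx,H_u'd)$ and its inverse are uniformly bounded, so (B1) holds, and (5) separates in these coordinates. On the set where $w=F$, $\|x\|\le2$ and $v\le1$, every sufficiently large $\rho$ therefore gives $H+H_u'd=0$, $\pi_0\ge1/2$ and $dx=-G$, where

$$G=4(\|x\|^2-1)x+\big(4S-2M-Mx_2,\ \ (4x_1+8)\chi'(x_2/\mu)-Mx_1\big).$$

Steps from this set preserve $w=F$ and end in a compact set independent of $\rho$ and $\mu$. By (22) we may fix $\rho_0$ so large that also $\Theta\ge(\|x\|^2-1)^2+v-C\mu$ on that compact set.

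Start with $\|x^0\|=1$, $v_0=0$ and $\varepsilon_0=\mu_0/2$. While $\rho_k=\rho_0$, the merit values are at most $C\mu_0$. For small $\mu_0$, induction then gives $(\|x^k\|^2-1)^2+v_k\le1/4$ and $\rho_k=\rho_0$ for all $k$. Also $\varepsilon_k\le\mu_k/2$. Each step replaces $M$ by a convex combination of $M$ and the current $\mu$, so $M\ge\mu$ throughout.

Suppose that $x^k\to x^*$. For $k\in K$ we have $\|G\|\le\mu_k/2$ and, by (12), $v_k=O(\mu_k^2)$. Since $x^TG=4(\|x\|^2-1)\|x\|^2+O(\mu)$ at these iterates, we get $\|x^*\|=1$. By (22), they also satisfy

$$x_1G_2-x_2G_1=x_1(4x_1+8)\chi'(x_2/\mu)-\mu\,(x_1^2+2|x_2|-x_2^2)+O(\mu^2).$$

The left side is at most $\|x\|\mu/2$ in absolute value, and $x_1^2+2|x_2|-x_2^2\ge1$ on the unit circle. The first term on the right must therefore be positive, so

$$x_1^k>0,\qquad a_1\mu_k<x_2^k<a_3\mu_k\qquad\text{for all large }k\in K. \tag{23}$$

In particular $x^*=(1,0)$.

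After such an update, $x_2^{k+1}>a_1\mu_k=a_3\mu_{k+1}$. The inequality $x_2\ge a_3\mu$ persists through the line searches that follow. Indeed $\chi'=0$ there, and with $D=4(\|x\|^2-1)\to0$ the next value of $x_2$ is

$$(1-tD)x_2+tMx_1\ \ge\ a_3\mu+t\mu\,(x_1-2|D|)\ \ge\ a_3\mu.$$

Thus (23) fails at the next index of $K$, which exists by Lemma 4.1. This contradiction shows that the run does not converge.

## 6 Concluding Remarks

For subanalytic data, and under (B1) and $\beta_\mu<\beta_\varepsilon$, bounded iterates of the modified method converge regardless of any degeneracy of the constraints. Regularity enters only in identifying the limit. Condition (P) gives feasibility, a piecewise error bound gives piecewise stationarity of a feasible limit, and the constraint qualification of [13] gives both.

Boundedness of the iterates remains an assumption. The exponent $\omega$ is not explicit, and the rate counts reductions of the tolerance rather than QP solves. The list of pairs runs through all $2^m$ pieces, so we claim no polynomial bound on the work needed to find a descent piece. Ordering the list by multiplier information, and testing the method numerically, are left for future work.
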